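# The Price of an Unknown Temperature in Hybrid Bandits with Offline Ratings and Online Duels

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2025) use offline ratings to reduce the regret of online dueling bandits. They assume that a rating difference $d$ gives win probability $\sigma(d)$. We study what remains possible when this probability is $\sigma(\beta d)$ and $\beta$ is known only within a factor $\Gamma$. The price of this uncertainty is the factor by which regret must exceed the minimax regret for known $\beta$.

For $K$ arms, Gaussian ratings, log-odds bounded by one and a known horizon $T\ge4K^{3/2}$, we determine the worst-case price up to absolute constants. With arbitrary valid bias bounds it is $\min\{K^{1/4},\Gamma^{1/3}\}$. With unbiased ratings whose sample sizes differ by a factor of at most $\Lambda$, it is
$$\min\Big\{K^{1/4},\ \big(Z/\log(eZ)\big)^{1/6}\Big\},\qquad Z=\min\{\Gamma^2,\Lambda\}.$$
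Thus unbiased data can carry a polynomial price. If they are also evenly spread over the arms, one policy is minimax optimal up to a constant for every $\beta$.

## 1 Introduction

A platform may hold ratings of its items while collecting only pairwise preferences from current users. He et al. (2025) connect the two sources through the Bradley–Terry model and show that the ratings can save exploration. Their model allows the means to drift, but fixes the conversion from rating points to log-odds. In applications this conversion, which we call the temperature $\beta$, depends on the rating scale and on the users.

It may seem that one unknown scalar can be learned cheaply. Suppose, however, that a rarely rated arm beats many well-rated arms whose ratings look alike. If $\beta$ is small, those arms are nearly interchangeable, and testing a few is enough. If $\beta$ is large, a difference hidden in the rating noise could make any of them the best. The ratings of the leading arm may be too noisy to tell these cases apart.

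We measure the cost of this ambiguity in the model of Section 2.

- **Lower bound.** We construct offline designs on which every policy loses the factors stated in the abstract. Two temperatures suffice, and one is the value $\beta=1$ used by He et al.
- **Matching algorithm.** HybScale-AR loses at most these factors on every design, up to an absolute constant.
- **The role of coverage.** For unbiased data and a wholly unknown temperature, the worst-case price stays bounded as $K$ grows exactly when the permitted imbalance $\Lambda$ stays bounded.

**Related work.** Cheung and Lyu (2024) study bandits with biased offline rewards. Ratings and comparisons are combined for online regret by Wang et al. (2025), for selection by Zeng et al. (2026) and Goldberger and Rudi (2026), and for scoring by Fageot et al. (2026). Agnihotri et al. (2024) use posterior sampling with offline preferences from a rater of unknown competence. Our methods owe most to Lattimore (2015). We know of no earlier determination of the price studied here. Appendix B gives details.

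## 2 Problem Formulation

There are $K\ge2$ arms with means $\mu_i$, and the horizon $T\ge K$ is known. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Offline data.** A *design* consists of known integers $N_i\ge1$ and known finite bias bounds $V_i\ge0$. Arm $i$ has $N_i$ independent ratings with law $\mathcal N(\mu_i^{\rm off},1)$, where $|\mu_i^{\rm off}-\mu_i|\le V_i$. The design is *unbiased* if every $V_i=0$. Its *imbalance* is $\max_iN_i/\min_iN_i$.

**Online data.** In each round the learner selects two arms $I,J$, possibly equal. Arm $I$ wins with probability $\sigma(\beta(\mu_I-\mu_J))$, where $\sigma(x)=1/(1+e^{-x})$. Put
$$\mu^*=\max_i\mu_i,\qquad \delta_i=\beta(\mu^*-\mu_i),\qquad \Delta_i=\sigma(\delta_i)-\tfrac12 .$$
The round costs $(\Delta_I+\Delta_J)/2$, and regret is the expected total cost. We consider instances with $\max_i\delta_i\le1$. Since $1/6\le\sigma'\le1/4$ on $[-1,1]$, we have $\delta_i/6\le\Delta_i\le\delta_i/4$.

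**The price.** For a fixed design, let $\mathrm{Reg}_\pi(\beta)$ be the worst-case regret of policy $\pi$ at temperature $\beta$. Let $R^*(\beta)=\inf_\pi\mathrm{Reg}_\pi(\beta)$. The learner knows only that $\beta\in[\beta_-,\beta_+]\cap(0,\infty)$, and we write $\Gamma=\beta_+/\beta_-\in[1,\infty]$. The *price* is
$$\inf_\pi\ \sup_{\beta}\ \frac{\mathrm{Reg}_\pi(\beta)}{R^*(\beta)},$$
with the supremum over this interval.

**The benchmark.** Label the arms so that $w_i=N_i^{-1/2}$ is nonincreasing, and let $V_{(m)}$ be the $m$-th largest bias bound. Define
$$W(m)=V_{(m)}+\max_{m\le k\le K}w_k\sqrt{\log(ek/m)}\quad(1\le m\le K),$$
with $W(m)=0$ for $m>K$. Also define
$$r_t(\beta)=\max_{1\le m\le K}\min\{\sqrt m,\ \beta\sqrt t\,W(m)\}.$$
The function $W$ is nonincreasing, while $r_t$ is nondecreasing in $t$ and at most $\sqrt K$. We use the following as a tool.

**Proposition 1.** For every design and every $\beta>0$, $R^*(\beta)\asymp\sqrt T\,r_T(\beta)$.

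The upper bound is proved in Appendix C.5 and the lower bound in Appendix D.2.

## 3 The HybScale-AR Algorithm

The algorithm runs in epochs of lengths $t=1,2,4,\ldots\le T$ and stops after $T$ duels. Set
$$\lambda_t=3(T/t)^{1/4},\qquad u=w_1+V_{(1)}\le W(1).$$

We first split the ratings into independent variables $X_i\sim\mathcal N(\mu_i^{\rm off},2w_i^2)$ and $Y_i^t\sim\mathcal N(\mu_i^{\rm off},\lambda_t^2w_i^2)$, with one vector $Y^t$ per epoch. Lemma 7 permits this because $\frac12+\sum_t\lambda_t^{-2}<1$.

The *shortlist* $S_m$ contains:

- arms $1,\ldots,m-1$;
- the $m-1$ arms with the largest bias bounds;
- the $m$ remaining arms with the largest $X_i$, or all of them if fewer remain.

For $m>K$, put $S_m=[K]$. Thus $|S_m|\le3m$, and $S_1=\{o\}$, where $o$ maximizes $X_i$.

The set of *levels* is $Q=\{1,2,4,\ldots,q_{\max}\}$, where $q_{\max}$ is the least power of two exceeding $\sqrt K$.

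**Algorithm 1: HybScale-AR**

*Input:* the design, the ratings, $T$, $\beta_+$, and a parameter $\rho\ge4$.

*Initialization:* set the anchor to $c=o$.

In the epoch of length $t$:

1. For each $q\in Q$, compute
$$m_q=\min\Big\{m\ge1:\ W(m)\le\rho\max\Big\{W(q^2),\ \frac{q}{\beta_+\sqrt t}\Big\}\Big\}.\tag{1}$$
2. Form the pool $\{c\}\cup\bigcup_qS_{m_q}$. Put $q_c=1$. For every other arm $j$ in the pool, let $q_j$ be the least $q$ with $j\in S_{m_q}$.
3. Give each arm in the pool a deficit and a handicap:
$$g_j=\frac{(\max\{Y_c^t,Y_o^t\}-Y_j^t)_+}{\lambda_tu},\qquad \varepsilon_j=\frac{\rho q_j(1+g_j)}{\sqrt t}.$$
4. For $t$ rounds, duel $c$ against a challenger $j$ in the pool that maximizes $U_j-\varepsilon_j$. If $j$ has won a fraction $\hat\theta_j(n)$ of its $n$ challenges in this epoch, then
$$U_j(n)=\min\{1,\ \hat\theta_j(n)+1/(\varepsilon_jn)\},\qquad U_j(0)=1.$$
5. Replace $c$ by the challenger from a uniformly random round of the epoch.

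Note that $m_q\le q^2$. In particular, $m_1=1$ and $q_o=1$.

Level $q$ protects against temperatures whose benchmark regret is about $q\sqrt t$. The deficit reduces exploration of arms rated clearly below the anchor. It uses fresh ratings because the anchor's earlier ratings are inflated by its selection.

## 4 Regret Bounds

Let $\varphi(Z)=(Z/\log(eZ))^{1/6}$, which is increasing on $[1,\infty)$, and put $\varphi(\infty)=\infty$. Define
$$\rho_{\rm bias}=\min\{K^{1/4},\Gamma^{1/3}\},\qquad \rho_{\rm unb}=\min\{K^{1/4},\varphi(\Gamma^2),\varphi(\Lambda)\}.$$

**Theorem 1 (Upper bound).** There is an absolute constant $\rho_0\ge4$ such that, in the model of Section 2, the following hold for every $\beta$ in the given interval.

(a) On every design, Algorithm 1 with $\rho=\rho_0\rho_{\rm bias}$ has $\mathrm{Reg}(\beta)\lesssim\rho_{\rm bias}R^*(\beta)$.

(b) On every unbiased design of imbalance at most $\Lambda$, Algorithm 1 with $\rho=\rho_0\rho_{\rm unb}$ has $\mathrm{Reg}(\beta)\lesssim\rho_{\rm unb}R^*(\beta)$.

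**Theorem 2 (Lower bound).** In the same model, let $T\ge4K^{3/2}$ and $\Gamma,\Lambda\in[1,\infty]$, and take the temperature interval $[1,\Gamma]$.

(a) Some design with equal sample sizes has price $\gtrsim\rho_{\rm bias}$.

(b) Some unbiased design of imbalance at most $\Lambda$ has price $\gtrsim\rho_{\rm unb}$.

**Remark 1 (Even coverage).** Take $\Lambda=1$ and $\Gamma=\infty$ in Theorem 1(b). One policy is then within a constant of $R^*(\beta)$ for all $\beta>0$. This includes temperatures at which $R^*(\beta)$ is far below $\sqrt T$.

**Remark 2 (Trusting the nominal temperature).** Insisting on optimality at $\beta=1$ costs more. Fix $A\ge1$, let $T\ge4K^2$ and $\Gamma<\infty$, and put $s=c_A\min\{K,\Gamma\}^{1/2}$ for a sufficiently small $c_A>0$. Suppose $s\ge2$. On the design of Lemma 6(a) with $Z=\Gamma^2$, we have $R^*(1)\lesssim c_A\sqrt{KT}/s$. That lemma then shows that every policy with $\mathrm{Reg}_\pi(1)\le AR^*(1)$ satisfies
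$$\mathrm{Reg}_\pi(\Gamma)\ge s\sqrt{KT}/24 .$$
This is a factor of order $s$ above the $\sqrt{KT}$ rate available without offline data.

## 5 Conclusion

The worst-case price of an unknown temperature is governed by the number of arms, the uncertainty in the temperature and, for unbiased data, the imbalance of the ratings. We have not determined the price of each individual design. We also leave open unbounded log-odds, and the reverse setting of offline comparisons with online rewards.

## A Notation

| Symbol | Meaning |
|---|---|
| $\delta_i$, $\Delta_i$ | gap of arm $i$ in log-odds and in probability |
| $W(m)$ | order of the rating loss allowed for shortlist $S_m$ |
| $r_t(\beta)$ | benchmark for horizon $t$, divided by $\sqrt t$ |
| $u$ | largest standard error plus largest bias bound |
| $o$, $c$ | top-rated arm and current anchor |
| $q_j$, $g_j$, $\varepsilon_j$ | level, deficit and handicap of arm $j$ |
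| $\lambda_t$ | noise inflation of the ratings reserved for epoch $t$ |

## B Detailed Comparisons with Earlier Work

### B.1 Comparison with He et al. (2025)

Our feedback model and regret are theirs, with $\beta$ added. They allow sub-Gaussian ratings in their upper bounds, whereas we assume Gaussian ratings and bounded log-odds. Their estimator applies the sigmoid to a difference of average ratings, which requires a known temperature. Theorem 2 limits every attempt to remove that requirement, whatever estimator is used.

### B.2 Comparison with Cheung and Lyu (2024)

Their impossibility result concerns offline data that come with no bias bound. In Theorem 2(b), the bias is zero and the learner knows this. The obstruction is the unknown conversion between the two kinds of feedback.

### B.3 Comparison with Lattimore (2015)

Lattimore shows that very small regret relative to one arm forces large regret relative to others. The online instances in Lemma 6 follow his construction. Our index is a variant of his unbalanced MOSS, which builds on Audibert and Bubeck (2009). Hadiji (2019) and Zhu and Nowak (2020) obtain related trade-offs for unknown smoothness and for an unknown number of best arms.

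Here the priority of an arm must be inferred from noisy ratings, and the benchmark depends on the same design. The new ingredients are the offline designs in Lemma 6, the schedule (1) with its analysis, and the use of fresh ratings of the anchor. Dueling against an arm from the previous epoch is adapted from Ailon et al. (2014).

## C Proof of Theorem 1

### C.1 Quality of the Shortlists

**Lemma 1.** For all $m$, $\mathbb E[\mu^*-\max_{j\in S_m}\mu_j]\lesssim W(m)$. Also, $\mathbb E\max_j|Y_j^t-\mu_j|\lesssim\lambda_tW(1)$.

*Proof.* We may assume $m\le K$. Put $\xi_k=X_k-\mu_k^{\rm off}$. For $s\ge3$,
$$\sum_{k\ge m}\Pr(|\xi_k|>sW(m))\le2\sum_{k\ge m}(ek/m)^{-s^2/4}\le4me^{-s^2/4}.$$
Let $\zeta$ be the $m$-th largest of the values $|\xi_k|$, $k\ge m$, or zero if there are fewer than $m$ such values. Markov's inequality gives $\Pr(\zeta>sW(m))\le4e^{-s^2/4}$. Hence $\mathbb E\zeta\lesssim W(m)$.

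Fix a best arm $a$. There is nothing to prove if it is in the deterministic part of $S_m$. Otherwise $w_a\le w_m$ and $V_a\le V_{(m)}$. If $a\notin S_m$, then all $m$ arms selected by rating have $X_j\ge X_a$, and one of them has $|\xi_j|\le\zeta$. For that arm,
$$\mu_a-\mu_j\le2V_{(m)}+|\xi_a|+\zeta .$$
Taking expectations proves the first claim. The second follows by rescaling the bound on $\zeta$ for $m=1$ and adding $V_{(1)}$. ∎

### C.2 Property of the Index

Condition on everything determined before the first duel of an epoch. The challenges of arm $j$ are then independent Bernoulli trials with mean $\theta_j=\sigma(\beta(\mu_j-\mu_c))$. We regard them as drawn in advance. Put $\theta^*=\sigma(\delta_c)$ and $d_j=\theta^*-\theta_j$, so that $\delta_j/6\le d_j\le\delta_j/4$.

**Lemma 2.** Fix an arm $i$ in the pool. There are nonnegative random variables $D$ and $H_j$ with
$$\mathbb ED\le d_i+2\varepsilon_i,\qquad \mathbb EH_j\le\frac{16}{\varepsilon_j(d_j+\varepsilon_j)},$$
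such that every arm $j$ in the pool either satisfies $d_j+\varepsilon_j\le2D$ or challenges at most $H_j$ times.

*Proof.* Set $D=d_i+\varepsilon_i+\sup_n(\theta_i-U_i(n))_+$. By Hoeffding's lemma, for each $x>0$ the process
$$\exp\big(8xn(\theta_i-\hat\theta_i(n)-x)\big)$$
is a supermartingale starting at one. The maximal inequality gives
$$\Pr\big(\sup_n(\theta_i-U_i(n))>x\big)\le e^{-8x/\varepsilon_i}.$$
Integrating proves the bound on $\mathbb ED$.

The index of $i$ never falls below $\theta^*-D$. Write $a=d_j+\varepsilon_j$. If $a>2D$ and $j$ is selected after $n$ challenges, then $U_j(n)-\theta_j\ge a-D>a/2$.

Let $H_j$ count all $n\ge0$ with $U_j(n)-\theta_j>a/2$. This count is zero if $a\ge2$. If $a<2$, Hoeffding's inequality gives
$$\mathbb EH_j\le1+\frac4{\varepsilon_ja}+\sum_{n\ge1}e^{-na^2/8}\le\frac{16}{\varepsilon_ja}.\qquad∎$$

### C.3 Regret in One Epoch

We analyze the last epoch as if it were completed, which can only increase regret. For the epoch of length $t$, define
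$$G_t=\frac1{\sqrt t}\,\mathbb E\sum_{\text{rounds}}\delta_{\text{challenger}},\qquad a_t=\sqrt t\,\mathbb E\delta_c .$$
Abbreviate $b=\beta\sqrt t$, $r=r_t(\beta)$ and $\lambda=\lambda_t$. The definition of $r$ implies
$$m>r^2\quad\Longrightarrow\quad bW(m)\le r.\tag{2}$$

**Lemma 3.** We have $G_t\lesssim\lambda\rho r+\sum_{q\in Q}E_q$, where
$$E_q=\min\Big\{\frac{m_q}{\rho q},\ \ \frac{m_q}{\rho^2q^2}\big(\min\{a_t,bW(1)\}+\lambda bu\big)\Big\}.$$

*Proof.* Let $e_j=|Y_j^t-\mu_j|$, so $\mathbb Ee_j\le\lambda u$. These errors are independent of $(X,c)$, and hence of the pool and its levels. By the definition of the deficit,
$$\delta_j\le\min\{\delta_c,\delta_o\}+\beta(\lambda ug_j+e_j+e_c+e_o).\tag{3}$$

Let $q^\circ$ be the least level exceeding $r$. Apply Lemma 2 with $i$ the best arm in $S_{m_{q^\circ}}\cup\{c,o\}$. This arm is determined by $(X,c)$. It satisfies $q_i\le q^\circ$ and $\lambda ug_i\le e_i+e_c+e_o$, so $\mathbb Eg_i\le3$.

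Equations (1) and (2), with $\beta\le\beta_+$, give $bW(m_{q^\circ})\le\rho q^\circ$. Lemmas 1 and 2 now yield
$$\sqrt t\,\mathbb ED\lesssim\rho q^\circ.\tag{4}$$

*Arms with $d_j+\varepsilon_j\le2D$.* If $r\ge1$, then $q^\circ\le2r$. These arms have $\delta_j\le12D$, so they contribute $\lesssim\rho r$ to $G_t$.

If $r<1$, then $q^\circ=1$, and $bu\le bW(1)\le r$ by (2). These arms have $g_j\le2\sqrt tD/\rho$. By (3), their gaps are at most
$$\delta_o+3\beta\max_ke_k+2\beta\lambda u\sqrt tD/\rho .$$
Lemma 1 and (4) bound their contribution by a constant times $\lambda r$.

*Other arms.* By Lemma 2, the conditional expected sum of their gaps is at most a constant times
$$\sum_j\min\{1/\varepsilon_j,\ \delta_j/\varepsilon_j^2\}.$$
At most $4m_q$ arms have level $q$, and each has $1/\varepsilon_j\le\sqrt t/(\rho q)$. Moreover, (3) gives
$$\mathbb E\Big[\frac{\delta_j}{(1+g_j)^2}\ \Big|\ X,c\Big]\le\min\{\delta_c,\delta_o\}+4\beta\lambda u .$$
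Since $\sqrt t\,\mathbb E\delta_o\lesssim bW(1)$, level $q$ contributes $\lesssim E_q$ to $G_t$. ∎

### C.4 Summing over the Levels

**Lemma 4.** Suppose that $\rho\ge4$ and one of the following holds:

- (A) $\rho^2\ge2\sqrt K$;
- (B) $\rho^3\ge\Gamma$;
- (C) the design is unbiased and $\rho^6\log\rho\ge\Gamma^2$;
- (D) the design is unbiased and its imbalance is at most $\rho^6\log\rho$.

Then $\sum_qE_q\lesssim\lambda\rho r+a_t/\rho^2$.

*Proof.* Put $\bar r=\max\{r,1\}$. Call $q$ *critical* if $q>\rho^2\bar r$ and $m_q-1>r^2$.

*Noncritical levels.* Suppose $r\ge1$. Levels $q\le\rho^2r$ have $E_q\le q/\rho$ and contribute at most $2\rho r$ in total. The other noncritical levels have $E_q\le2r^2/(\rho q)$ and contribute $\lesssim r$.

Suppose $r<1$. Then (2) gives, for every level,
$$E_q\le2\lambda r\,\frac{m_q}{\rho^2q^2}.\tag{5}$$
A noncritical level has $q\le\rho^2$ or $m_q=1$. These levels therefore contribute $\lesssim\lambda r$.

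*Critical levels.* For a critical $q$, write $m=m_q-1$. Minimality in (1), together with (2), gives
$$W(m)>\rho W(q^2),\qquad \rho q<\Gamma bW(m),\qquad bW(m)\le r.\tag{6}$$
Under (A) there is no critical level, because $q\le2\sqrt K$. Under (B) there is none, because (6) forces $q<\rho^2r$.

Now let the design be unbiased. Put
$$L=\log(eq^2/m),\qquad m_*=\lfloor r^2\rfloor+1\le\min\{m,2\bar r^2\}.$$
Let $k$ attain the maximum defining $W(m)$. We claim that
$$k<q^4/m,\qquad\text{and hence}\qquad\log(ek/m)\le2L.\tag{7}$$
Otherwise $k\ge q^2$ and $\log(ek/m)\le2\log(ek/q^2)$. This would give $W(m)\le\sqrt2\,W(q^2)$, contrary to (6).

*Case (C).* By (2), $bw_k\sqrt{\log(ek/m_*)}\le r$. The ratio $\log(ek/m)/\log(ek/m_*)$ is nondecreasing in $k$. Using (7) and $eq^2/m_*\ge\rho^4$, we obtain
$$bW(m)\le r\sqrt{\frac{\log(ek/m)}{\log(ek/m_*)}}\le r\sqrt{\frac{2L}{\log(eq^2/m_*)}}\le r\sqrt{\frac L{\log\rho}}.$$
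Now (6) and (C) imply $q<\rho^2\bar r\sqrt L$. With $s=q/(\rho^2\bar r)>1$, this says $L>s^2$. Therefore
$$m_q\le2m=2q^2e^{1-L}\le6q^2e^{-s^2}.$$
If $r\ge1$, then $E_q\le6\rho rse^{-s^2}$. If $r<1$, then (5) gives $E_q\lesssim\lambda re^{-s^2}$. The values of $s$ lie in a geometric progression of ratio two, so the sum is $\lesssim\lambda\rho r$.

*Case (D).* Assign arm $j$ the class $\lfloor\log(w_1/w_j)/\log(\rho/2)\rfloor$. Since $w_1/w_K\le\rho^4\le(\rho/2)^8$, there are at most nine classes. Call the last index of each nonempty class a *break*. In particular, $K$ is a break.

Let $k_1=\lceil q^4/m\rceil$. If $k_1\le K$, then (6) and (7) give
$$w_m\sqrt{2L}\ge W(m)>\rho W(q^2)\ge\rho w_{k_1}\sqrt L,$$
so $m$ and $k_1$ are in different classes. If $k_1>K$, note that $m\le K$ because $W(m)>0$. In both cases some break $n$ satisfies $m\le n<q^4/m$. Hence
$$m_q/q^2\le2\min\{n/q^2,\ q^2/n\}.$$
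For each break, the right side has a bounded sum over powers of two. Thus $\sum_{q\text{ critical}}m_q/q^2\lesssim1$.

If a critical level exists, then $K\ge q^2/4\ge\rho^4m_*/8\ge\rho m_*$. It follows that $r\ge bW(m_*)\ge bw_K\sqrt{\log\rho}$. Condition (D) now gives $bu=bw_1\le\rho^3r$. Using the second expression in $E_q$,
$$\sum_{q\text{ critical}}E_q\lesssim\frac{a_t+\lambda\rho^3r}{\rho^2}.\qquad∎$$

### C.5 Completing the Proof

For $Z\ge1$ we have $\log(eZ)\le2\sqrt Z$. Thus $\rho=\rho_0\varphi(Z)$ with $\rho_0\ge4$ satisfies $\rho^{12}\ge eZ$, and consequently $\rho^6\log\rho\ge Z$. Each choice of $\rho$ in Theorem 1 therefore meets a condition of Lemma 4.

Lemmas 3 and 4 give an absolute constant $C$ such that
$$G_t\le C\big(\lambda_t\rho\,r_T(\beta)+a_t/\rho^2\big).$$
The anchor update gives $a_{2t}=\sqrt2\,G_t$. Lemma 1 gives $a_1\lesssim\min\{1,\beta W(1)\}\le r_T(\beta)$.

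Write $\Sigma=\sum_t\sqrt t\,G_t$, summing over epoch lengths. Then
$$\sum_t\sqrt t\,a_t\le a_1+2\Sigma,\qquad\sum_t\sqrt t\,\lambda_t\lesssim\sqrt T .$$
Choose $\rho_0\ge4$ with $\rho_0^2\ge4C$. Summing the epoch bounds and absorbing the term $2C\Sigma/\rho^2$ gives $\Sigma\lesssim\rho\sqrt T\,r_T(\beta)$. The regret is at most $\frac18\sum_t\sqrt t\,(G_t+a_t)$, so
$$\mathrm{Reg}(\beta)\lesssim\rho\sqrt T\,r_T(\beta).\tag{8}$$

Taking $\beta_-=\beta_+=\beta$ proves the upper bound of Proposition 1. Combining (8) with its lower bound, proved independently in Appendix D.2, proves Theorem 1. ∎

## D Proof of Theorem 2

### D.1 Change of Measure

Let $T_i$ be the number of rounds in which arm $i$ appears.

**Lemma 5.** Let $P,P'$ be the laws of one policy on two instances, possibly with different temperatures. Suppose their log-odds agree in duels without arm $i$ and differ by at most $y$ in all other duels. Let $h^2=\sum_jN_jv_j^2$, where $v_j$ is the difference between the two offline means of arm $j$. Then, for every integer $\tau\ge1$,
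$$P'(T_i\ge\tau)^2\le e^{h^2+\tau y^2}P(T_i\ge\tau).$$

*Proof.* The offline likelihood ratio has second moment $e^{h^2}$ under $P$. A duel involving $i$ multiplies the conditional second moment by
$$1+\frac{(p-p')^2}{p(1-p)}\le1+6(y/4)^2\le e^{y^2},$$
where $p,p'$ are its two win probabilities. Other duels leave the likelihood ratio unchanged.

Stop after the $\tau$-th round involving $i$, or at time $T$ if that comes first. The stopped likelihood ratio has second moment at most $e^{h^2+\tau y^2}$. The event $\{T_i\ge\tau\}$ is determined at this time, so Cauchy–Schwarz proves the claim. ∎

### D.2 Lower Bound for a Known Temperature

We show that $R^*(\beta)\gtrsim\min\{\sqrt{mT},\beta W(m)T\}$ for every $m\le K$.

**Case 1: $m\ge122$.** Put
$$\tau=\lceil60T/m\rceil\le61T/m\le T/2,\qquad y=\min\{\beta W(m)/2,\ \tau^{-1/2}\}.$$
Let $P$ have all online and offline means zero. We choose $k$ candidate arms, with an alternative $P_i$ for each.

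- If $V_{(m)}\ge W(m)/2$, take the $k=m$ arms with the largest bias bounds. Under $P_i$, raise only $\mu_i$, to $y/\beta$.
- Otherwise let $k$ attain the maximum in $W(m)$, and take arms $1,\ldots,k$. Under $P_i$, raise both $\mu_i$ and $\mu_i^{\rm off}$ to $y/\beta$.

In either case $h^2\le\log(ek/m)$. Since $\sum_iT_i\le2T$, some candidate has $P(T_i\ge\tau)\le2T/(k\tau)$. Lemma 5 gives
$$P_i(T_i\ge\tau)^2\le\frac{2e^2T}{m\tau}<\frac14 .$$
With probability at least $1/2$, the best arm under $P_i$ is absent from at least half the rounds. The regret is at least $yT/24$, as required.

**Case 2: $m<122$.** Put $y=\min\{\beta u/2,T^{-1/2}\}$. Consider two instances in which one arm has mean $\pm y/\beta$ and all other arms have online and offline means zero. If $w_1\ge u/2$, use arm 1 with unbiased ratings. Otherwise use an arm with the largest bias bound and give it offline mean zero.

The Kullback–Leibler divergence between the two laws is at most $2+4Ty^2\le6$. Apply Lemma 8 to the event that this arm fills at least half of the $2T$ positions. This event costs at least $yT/12$ in one instance, and its complement costs at least that much in the other. Hence
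$$R^*(\beta)\gtrsim\min\{\sqrt T,\beta uT\}.$$
Splitting the maximum in $W(1)$ at $k=122$ shows that $W(m)\le W(1)\lesssim u+W(122)$. The last display and Case 1 finish the proof; when $K<122$, the term $W(122)$ is zero. ∎

### D.3 The Two-Temperature Construction

**Lemma 6.** Let $s\ge2$, $T\ge4s^2K$ and $1\le Z<\infty$. There are two designs, each with a temperature $\beta'$, as follows.

(a) The first has equal sample sizes, $\beta'=\sqrt Z$, and
$$R^*(1)\lesssim\sqrt T+s\sqrt{KT/Z}.$$

(b) The second is unbiased, has imbalance at most $Z$, $\beta'\in[1,\sqrt Z]$, and
$$R^*(1)\lesssim\sqrt T+s\sqrt{KT\log(eZ)/Z}.$$

On each design, every policy satisfies
$$\mathrm{Reg}_\pi(1)\gtrsim\frac{\sqrt{KT}}s\qquad\text{or}\qquad\mathrm{Reg}_\pi(\beta')\ge\frac{s\sqrt{KT}}{24}.\tag{9}$$

*Proof.* Put $x=s\sqrt{K/T}\le1/2$. Consider the following instances, in which all unlisted means are zero:

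- $P$ has temperature $1$ and $\mu_1=x$.
- For $i\ge2$, $P_i$ has temperature $\beta'$, $\mu_1=x/\beta'$ and $\mu_i=2x/\beta'$.

The log-odds under $P$ and $P_i$ agree in duels without $i$, and differ by at most $2x$ otherwise.

*Design (a).* Give every arm $\lceil T\log(eK)\rceil$ ratings. Set $V_1=x$ and $V_i=2x/\sqrt Z$ for $i\ge2$. All offline means can be zero in all these instances, so $h=0$ in Lemma 5. Furthermore,
$$r_T(1)\le\max\{1,\sqrt T\,W(2)\}\le1+2s\sqrt{K/Z}.$$

*Design (b).* Put $z=\lfloor Z\rfloor$, $n=\lfloor x^{-2}\rfloor$ and $\beta'=\sqrt z$. Take $N_1=n$ and $N_i=zn$ for $i\ge2$, with no bias. Then $h^2\le5nx^2\le5$, and $w_i\le2x/\sqrt Z$ for $i\ge2$. With $m=\lceil K/Z\rceil+1$,
$$r_T(1)\le\max\{\sqrt m,\sqrt T\,W(m)\}\lesssim1+s\sqrt{K\log(eZ)/Z}.$$

Proposition 1 gives both stated bounds on $R^*(1)$.

To prove (9), let $\tau=\lceil x^{-2}\rceil$. Then $\tau\le T/2$ and $\tau(2x)^2\le5$.

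Suppose some $i\ge2$ has $P_i(T_i\ge\tau)<1/2$. Each round without $i$ costs at least $x/6$ under $P_i$. Its regret is therefore at least $xT/24$, which is the second alternative.

Otherwise Lemma 5 gives $P(T_i\ge\tau)\ge e^{-10}/4$ for every $i\ge2$. The regret under $P$ is then at least
$$\frac x{12}\sum_{i\ge2}\mathbb E_PT_i\gtrsim\frac Kx=\frac{\sqrt{KT}}s.\qquad∎$$

### D.4 Completing the Proof

For part (a), take $s=\rho_{\rm bias}$ and $Z=\Gamma^2$. For part (b), take $s=\rho_{\rm unb}$ and $Z=\min\{\Gamma^2,\Lambda\}$. If $Z=\infty$, replace it by a finite value with $\varphi(Z)\ge K^{1/4}$.

The price is always at least one, so we may assume $s\ge2$. Since $s^2\le\sqrt K$, the assumption on $T$ allows us to apply Lemma 6.

We have $s^3\le\sqrt Z$ in part (a), and $s^3\le\sqrt{Z/\log(eZ)}$ in part (b). In both cases, Lemma 6 and Proposition 1 give
$$R^*(1)\lesssim\frac{\sqrt{KT}}{s^2},\qquad R^*(\beta')\lesssim\sqrt{KT}.$$
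Each alternative in (9) thus forces $\mathrm{Reg}_\pi(\beta)/R^*(\beta)\gtrsim s$ at a temperature in $[1,\Gamma]$. ∎

## E Useful Lemmas

**Lemma 7 (Gaussian splitting; see Neufeld et al., 2024).** Let $w>0$ be known, and let finitely many positive numbers $\alpha_\ell$ sum to at most one. One observation from $\mathcal N(\nu,w^2)$ can be turned, without knowing $\nu$, into independent observations from $\mathcal N(\nu,w^2/\alpha_\ell)$.

*Proof.* Add an unused observation if necessary, so that the weights sum to one. The weighted mean of the desired observations has law $\mathcal N(\nu,w^2)$ and is sufficient for $\nu$. Draw them from their conditional law given that this mean equals the input. ∎

**Lemma 8 (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2).** For probability measures $P,P'$ and any event $E$,
$$P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.$$
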